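# Small Area Prediction When Both the Transformation and the Random Effect Distribution Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skewed direct estimates are usually handled either by transforming the response or by allowing non-normal random effects. We study the Fay-Herriot model in which the transformation and the random effect distribution are both unspecified, and each area supplies a single estimate. Unequal sampling variances are shown to identify both. For random effects with light tails, we construct a predictor whose excess mean squared error on the transformed scale is $1/\sum_i(D_i-\bar D)^2$ up to logarithmic factors, where the $D_i$ are the sampling variances. The bound is uniform over all increasing transformations and is minimax optimal up to those factors. For squared error on the original scale, the empirical best predictor attains the same minimax rate as when the transformation is known.

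## 1. Introduction

A national survey usually contains few units from any one district, so district estimates are unstable. Small area methods improve them by linking the districts through a model; see Rao and Molina (2015). In the model of Fay and Herriot (1979), the direct estimates satisfy
$$y_i=x_i^t\beta+v_i+\varepsilon_i,\qquad i=1,\dots,m,$$
with $v_i\sim N(0,A)$, $\varepsilon_i\sim N(0,D_i)$ and known $D_i$.

Two lines of work adapt this model to skewed data. The first keeps $v_i$ normal and transforms $y_i$. Slud and Maiti (2006) treated a known transformation. Sugasawa and Kubokawa (2015, 2017) estimated it within a parametric family, and the latter paper, our starting point, studied the best predictor of the back-transformed area mean. Unit-level versions are due to Sugasawa and Kubokawa (2019) and Rojas-Perilla et al. (2020).

The second line takes the scale as known and leaves the distribution of $v_i$ free. The excess risk is then $1/m$ up to logarithms (Jiang and Zhang, 2009; Soloff et al., 2025; Chen and Wu, 2026). Kang et al. (2026) obtained rates for known nonlinear functions of the means. The sampling model has been relaxed by using replicates (Ignatiadis et al., 2023), variance estimates (Zhao and Sugasawa, 2026) or growing within-area samples (Chen et al., 2026).

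However, skewness may come from the scale, from the random effects, or from both, and these explanations lead to different predictions. We therefore consider
$$h(y_i)=x_i^t\beta+v_i+\varepsilon_i,\qquad v_i\sim G,\quad \varepsilon_i\sim N(0,D_i),\tag{1.1}$$
with $h$ and $G$ both unknown. Models with an unknown transformation and an unknown error law were studied by Horowitz (1996), and with heteroscedasticity by Zhou et al. (2008) and Kloodt (2020). Those results use a location-scale structure and variation in regressors. In (1.1), the laws of $v_i+\varepsilon_i$ are generally not a scale family, and there may be no regressors.

In this paper, we show that the inequality of the $D_i$ supplies the missing information. Two different sampling variances identify $h$ and $G$. Quantitatively, the number of areas is replaced by the effective sample size
$$S_m=\sum_{i=1}^m(D_i-\bar D)^2,\qquad \bar D=\frac1m\sum_{i=1}^mD_i .$$
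In the usual case $S_m\asymp m$, the nearly parametric excess risk of nonparametric empirical Bayes therefore survives when $h$ is unknown, with no smoothness assumption on $h$.

Section 2 gives the identification results, the estimator and the risk bounds. Section 3 contains concluding remarks, and all proofs are in the Appendix.

## 2. Nonparametric Transformed Fay-Herriot Model

### 2.1 Model setup and best predictor

In (1.1), all $v_i$ and $\varepsilon_i$ are independent, and $h$ belongs to the set $\mathcal H$ of increasing bijections from $(0,\infty)$ onto $\mathbb R$. The intercept is absorbed in $G$, and $x_i\in\mathbb R^p$ with $p\ge0$. We predict $\mu_i=h^{-1}(\theta_i)$, where $\theta_i=x_i^t\beta+v_i$.

Adding the same constant to $h$ and to all $v_i$ changes neither $y_i$ nor $\mu_i$. Also, the $D_i$ are needed only up to a common factor. If $\operatorname{Var}(\varepsilon_i)=\sigma^2/n_i$ with $\sigma$ unknown, then (1.1) holds for $h/\sigma$ with $D_i=1/n_i$. In that case the sample sizes suffice.

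Let $z_i=h(y_i)$. Its distribution function is $F_i=G*N(x_i^t\beta,D_i)$, with density $f_i$. Tweedie's formula gives
$$\tilde\theta_i=E[\theta_i\mid y_i]=z_i+D_if_i'(z_i)/f_i(z_i).$$
We consider two losses for a predictor $\hat\mu$ of $\mu_i$.

- Under $\{h(\hat\mu)-h(\mu_i)\}^2$, the best predictor is $\tilde\mu_i^{(S)}=h^{-1}(\tilde\theta_i)$. For $h=\log$, this loss is the squared log ratio.
- Under $(\hat\mu-\mu_i)^2$, the best predictor is $\tilde\mu_i=E[\mu_i\mid y_i]$.

Fix a function $\tau$ decreasing to zero. Let $\mathcal G_\tau$ be the set of laws $G$ of $v$ such that, for both signs,
$$\Pr(\pm v>t+1)\le\tau(t)\Pr(\pm v>t),\qquad t\ge0 .$$
Every bounded law, skew-normal law and finite normal mixture belongs to some $\mathcal G_\tau$. Enlarging $\tau$ enlarges the class, so we assume $\tau(t)\ge3e^{-t/2}$.

**Assumption 2.1.**

1. $0<D_L\le D_i\le D_U$, $\|x_i\|\le K$ and $\|\beta\|\le K$, for constants $D_L,D_U$ and $K\ge2$.
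2. $G\in\mathcal G_\tau$.
3. Either $p=0$, or $S_m\ge\varsigma m$ for a constant $\varsigma>0$.

The design is otherwise arbitrary. The $D_i$ may take two values or all be distinct, and $x_i$ may be a function of $D_i$.

We write $L=\log m$ and take $m$ sufficiently large. Unless stated otherwise, positive constants $c,C$ depend only on $p$, $\tau$ and the constants in the hypotheses. They never depend on $h$.

### 2.2 Identification of the transformation

If $p=0$ and all $D_i$ equal $D$, the model is not identified. Indeed, any $G'$ fits the data exactly with $h'=\{G'*N(0,D)\}^{-1}\circ F_1\circ h$.

Now take two areas with the same covariates and $s=D_2-D_1>0$. Since $F_2=F_1*N(0,s)$, the distribution functions $P_k=F_k\circ h$ of the observations satisfy
$$P_2(y)=\int\Phi\Big(\frac{h(y)-h(y')}{\sqrt s}\Big)\,dP_1(y').\tag{2.1}$$
This equation does not contain $G$, and we show that it determines $h$.

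Put
$$\alpha(x)=\arcsin\sqrt x,\qquad \rho(F,U)=\sup_z|\alpha(F(z))-\alpha(U(z))|,$$
so that $\sup|F-U|\le\rho(F,U)$. We compare two models at two areas. For $k=1,2$, let
$$F_k=G*N(b_k,D_k),\qquad U_k=G'*N(b_k',D_k),$$
where $D_L\le D_1<D_2\le D_U$ and $s=D_2-D_1$. Let $\psi=h'\circ h^{-1}$, an arbitrary increasing bijection of $\mathbb R$. The two models give nearly the same data if
$$\rho(F_k,U_k\circ\psi)\le\epsilon,\qquad k=1,2.\tag{2.2}$$

**Theorem 2.1.** *Let $G$ and $G'$ be arbitrary, and let $b_1=b_2$ and $b_1'=b_2'$. If (2.2) holds with $\epsilon\ge0$, there is $\xi\in\mathbb R$ such that, for every $R$,*
$$\int_{-R}^R\min\{1,|\psi(z)-z-\xi|\}\,dz\le C\epsilon .$$
*Here $C$ depends only on $G,b_1,R,D_L,D_U$ and a positive lower bound for $s$.*

For $\epsilon=0$ this gives $h'=h+\xi$, and deconvolution determines the law of $\theta_k$ up to the same shift. Thus the laws of $y_1$ and $y_2$ determine the joint law of $(y_k,\mu_k)$, with no condition on $G$.

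Equation (2.1) has the form of Thurstone's (1927) paired comparison model, and the proof uses the monotonicity of that model. Related convexity arguments give uniqueness for Bass martingales (Backhoff-Veraguas et al., 2023).

Risk bounds need more. We must control the tails, allow an unknown regression shift, and track the dependence on $s$. The next theorem does all three.

**Theorem 2.2.** *Let $G\in\mathcal G_\tau$, $|b_k|\le K^2$ and $|b_2-b_1|\le Bs$. Let $G',b_1',b_2'$ be arbitrary. If (2.2) holds with $\epsilon>0$, there is $\xi\in\mathbb R$ such that*
$$\rho\big(F_k,U_k(\cdot+\xi)\big)\le C\epsilon/s,\qquad k=1,2 .$$

So if a nonlinear change of scale aligns the two models, a translation aligns them almost as well. Letting $\epsilon\to0$ gives identification even when the two areas have different covariates. The proof adapts the sliding method (Berestycki and Nirenberg, 1991), in the spirit of uniqueness proofs for nonlocal travelling waves (Bates et al., 1997). The unknown shift $b_2-b_1$ plays the role of the wave speed.

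### 2.3 Estimation of model parameters

Divide $\mathbb R^{p+1}$ into cubes of side $1/L$. Let $H$ be the $m\times m$ hat matrix for regression on functions of $(x_i,D_i)$ that are polynomials of degree at most $\lceil L\rceil$ on each cube. Its rank is $M=\sum_iH_{ii}\le CL^{2p+2}$. Also $H_{ii}\ge1/m$, because constants are among the regressors.

Let $\hat P_j(y)$ be $\sum_iH_{ji}1(y_i\le y)$, truncated to $[0,1]$, and define
$$Q(h,\beta,G)=\max_j\,H_{jj}^{-1/2}\rho\big(\hat P_j,\{G*N(x_j^t\beta,D_j)\}\circ h\big).$$
Let $(\hat h,\hat\beta,\hat G)$ be any triple with $Q\le\inf Q+1$. The infimum is over $\mathcal H$, $\mathbb R^p$ and all distributions, so the estimator uses none of the constants in Assumption 2.1. A measurable choice is obtained by searching a countable dense family. Put $\hat F_j=\hat G*N(x_j^t\hat\beta,D_j)$, with density $\hat f_j$.

**Lemma 2.1.** *Under part 1 of Assumption 2.1, for any $G$, there is a random variable $\Delta\ge1$ with $E\Delta^2\le CML$ such that*
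$$\rho(F_j\circ h,\hat F_j\circ\hat h)\le\Delta\sqrt{H_{jj}}\quad\text{for all }j .$$
*Moreover, $E[\Delta^2\mid z_i]\le CML$ on the event $A_i=\{H_{ii}\le F_i(z_i)\le1-H_{ii}\}$.*

Let $\hat\pi_i$ be the posterior law of $\theta_i$ given $y_i$ in the fitted model. Write $[\,\cdot\,]$ for truncation to $[\min_jy_j,\max_jy_j]$. The empirical best predictors for the two losses are
$$\hat\mu_i^{(S)}=\Big[\hat h^{-1}\Big(\int\theta\,d\hat\pi_i(\theta)\Big)\Big],\qquad \hat\mu_i=\int\big[\hat h^{-1}(\theta)\big]\,d\hat\pi_i(\theta).$$

### 2.4 Mean squared error of the empirical best predictor

The mean squared error (MSE) of any predictor $\check\mu_i$ on the transformed scale decomposes as
$$\mathrm{MSE}_i(\check\mu)=E\{h(\check\mu_i)-h(\mu_i)\}^2=g_{1i}+g_{2i}(\check\mu),$$
where
$$g_{1i}=D_i-D_i^2\int\frac{f_i'^2}{f_i},\qquad g_{2i}(\check\mu)=E\{h(\check\mu_i)-\tilde\theta_i\}^2 .$$
The first term is the risk of an oracle that knows $h$, $\beta$ and $G$ (Brown, 1971). The second is the excess risk. Let $\widehat{\mathrm{MSE}}_i$ be $g_{1i}$ with $\hat f_i$ in place of $f_i$. The following is our main result.

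**Theorem 2.3.** *Let Assumption 2.1 hold, and put $\kappa=4p+24$. Uniformly over $h\in\mathcal H$, $\|\beta\|\le K$ and $G\in\mathcal G_\tau$,*
$$\frac1m\sum_{i=1}^mg_{2i}(\hat\mu^{(S)})\le\frac{C(\log m)^\kappa}{S_m},\tag{2.3}$$
$$\frac1m\sum_{i=1}^mE\big|\widehat{\mathrm{MSE}}_i-\mathrm{MSE}_i(\hat\mu^{(S)})\big|\le\frac{C(\log m)^\kappa}{\sqrt{S_m}}.\tag{2.4}$$
*Conversely, for every design satisfying part 1 of Assumption 2.1,*
$$\inf_{\check\mu}\ \sup_{h,\beta,G}\ \frac1m\sum_{i=1}^mg_{2i}(\check\mu)\ge c\min\Big(1,\frac1{S_m}\Big).\tag{2.5}$$

Without covariates, this determines the minimax excess risk up to logarithms for every pattern of sampling variances with $S_m\ge1$. With covariates and $S_m\asymp m$, the rate is $1/m$ up to logarithms.

Squared error on the original scale is harder, because the posterior mean of a nonlinear function involves deconvolution. Kang et al. (2026) established logarithmic rates of this kind for known functions and bounded priors. We show that not knowing $h$ leaves the rate unchanged.

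For an integer $r\ge1$, let $\mathcal H_r$ be the set of $h\in\mathcal H$ such that $|\log h^{-1}(0)|\le K$ and $\log h^{-1}$ has continuous derivatives of orders $1,\dots,r$ bounded by $K$. Each dual power transformation used by Sugasawa and Kubokawa (2017) belongs to $\mathcal H_r$ for every $r$, with a suitable $K$.

**Theorem 2.4.** *Let Assumption 2.1 hold, and let $S_m\ge m^\gamma$ for some $\gamma\in(0,1)$. Uniformly over $h\in\mathcal H_r$, $\|\beta\|\le K$ and $G\in\mathcal G_\tau$,*
$$\frac1m\sum_{i=1}^m\big\{E(\hat\mu_i-\mu_i)^2-E(\tilde\mu_i-\mu_i)^2\big\}\le C(\log m)^{-r}.$$
*Conversely, for each large $m$ there is $h\in\mathcal H_r$ such that every predictor, even one given $h$ and $\beta$, has average excess risk at least $c(\log m)^{-r}$ for some $G\in\mathcal G_\tau$.*

Finally, the same estimator remains consistent under arbitrarily heavy tails.

**Theorem 2.5.** *Let part 1 of Assumption 2.1 hold with $p=0$ and $S_m\ge\varsigma m$. Let $G$ be any fixed distribution. Then, for every $R$,*
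$$\inf_\xi\int_{-R}^R\min\{1,|\hat h(h^{-1}(z))-z-\xi|\}\,dz=O_p\big(m^{-1/2}(\log m)^{5/2}\big).$$
*Moreover, $h(\hat\mu_I^{(S)})-\tilde\theta_I\to0$ in probability for an area $I$ drawn uniformly at random.*

## 3. Concluding Remarks

We have shown that the scale of the Fay-Herriot model can be learned without assuming a form for either the transformation or the random effects. The information comes from comparing precise areas with imprecise ones, and $S_m$ measures its amount.

Identification rests on two assumptions. The sampling errors must be normal on some scale, and the law of $v_i$ must not depend on $D_i$. The mean of $\theta_i$ may depend on $D_i$ through the covariates.

Several questions remain. We have not optimized $\kappa$, given an efficient algorithm for minimizing $Q$, or studied finite-sample performance. The MSE estimator satisfies (2.4), but we do not claim that it is second-order unbiased. The optimal rate is left open for heavy-tailed $G$, and for models with covariates and $S_m=o(m)$.

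## Appendix

### A1. Properties of normal mixtures

Let $F=G*N(b,D)$ have density $f$. Write $\phi(\cdot;b,D)$ for the normal density, and put
$$\ell=-f'/f,\qquad T_F(z)=z-D\ell(z)=E[\theta\mid z],\qquad a=\alpha(F).$$
Then $a'=f/\{2\sqrt{F(1-F)}\}$. Every derivative of $F$ is bounded uniformly in $G$, $b$ and $D\ge D_L$.

Since $T_F'=\operatorname{Var}(\theta\mid z)/D\ge0$, we have $(\log f)''\ge-1/D$. Hence
$$f(z+x)\ge f(z)\exp\{-x\ell(z)-x^2/(2D)\}.\tag{A.1}$$
Jensen's inequality applied to $E[e^{(z-\theta)^2/(2D)}\mid z]$ gives, as in Jiang and Zhang (2009),
$$E[(z-\theta)^2\mid z]\le-2D\log\{\sqrt{2\pi D}f(z)\}.\tag{A.2}$$

**Lemma A.1.** *The following hold uniformly over $G\in\mathcal G_\tau$, $|b|\le K^2$ and $D\in[D_L,D_U]$.*

*(a) $\operatorname{sign}(z)\ell(z)\to\infty$ as $|z|\to\infty$.*

*(b) $f$ is bounded below on compact sets, $f(z)\le C_\lambda e^{-\lambda|z|}$ for every $\lambda>0$, and $F(1-F)\le Cf$.*

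*(c) $c\sqrt f\le a'\le C\{F(1-F)\}^{1/4}$.*

*(d) In the setting of Theorem 2.2, put $a_k=\alpha(F_k)$. There is a constant $R$ such that $a_2'\ge(1+s)a_1'$ for $|z|\ge R$. Also $|F_2-F_1|+|f_2-f_1|\le Cs$, and $|a_2'-a_1'|\le Cs$ on any fixed compact set.*

*Proof.* By reflection, it suffices to treat the right tail.

(a) Fix $k\ge1$ and put $t=z-b-k-1$. For large $z$,
$$\Pr(v>t+1)\le2\tau(t)\Pr(t<v\le t+1)\le2\tau(t)f(z)/\phi(k+1;0,D).$$
Therefore $E[(1+|z-\theta|)1(\theta>z-k)\mid z]\le C_k\tau(t)\to0$. It follows that $D\ell(z)=E[z-\theta\mid z]\ge k-o(1)$.

(b) The class $\mathcal G_\tau$ is tight, which gives the lower bound. The remaining claims follow by integrating (a).

(c) The lower bound follows from (b). For the upper bound, $\phi(x;0,1)\le C\Phi(-|x|)^{3/4}$ and Jensen's inequality give $f\le C\min(F,1-F)^{3/4}$.

(d) Put $\nu=(b_2-b_1)/s$, and consider $F=G*N(b_1+\nu t,D_1+t)$ for $0\le t\le s$. Then $\partial_tF=f'/2-\nu f$, which gives the bounds of order $s$.

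Next take $z$ so large that $\ell\ge2B$. Then $\partial_tF\le0$, and
$$\partial_t\log f\ge\frac{\ell^2}2+\nu\ell-\frac1{2D_L},\qquad \partial_t\log(1-F)=\frac f{1-F}\Big(\frac\ell2+\nu\Big).$$
Integrate (A.1) over $x>0$, and use that the standard normal hazard at $w\ge0$ is at most $w+1$. This gives $f/(1-F)\le\ell+D_L^{-1/2}$. Thus $\partial_t\log a'\ge\ell^2/4-C(1+\ell)$, which exceeds 1 for large $z$ by (a). ∎

### A2. Proof of Theorem 2.1

Put $\Phi_s(x)=\Phi(x/\sqrt s)$ and
$$\Gamma(z,z')=\Phi_s(\psi(z)-\psi(z'))-\Phi_s(z-z').$$
We have $U_2(\psi(z))=\int\Phi_s(\psi(z)-\psi(z'))\,d(U_1\circ\psi)(z')$. The integrand is monotone with values in $[0,1]$, so replacing $U_1\circ\psi$ by $F_1$ changes the integral by at most $\epsilon$. Hence, for all $z$,
$$\Big|\int\Gamma(z,z')\,dF_1(z')\Big|\le2\epsilon .$$

Let $\xi$ be a median of $\psi(z)-z$ under $F_1$. Put $\delta(z)=\psi(z)-z-\xi$ and $A=\{\delta>0\}$. Since $\Gamma$ is antisymmetric, its integral over $A\times A$ vanishes. So
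$$\iint_{A\times A^c}\Gamma\,dF_1\,dF_1\le2\epsilon .$$
On $A\times A^c$ we have $\Gamma\ge\Phi_s(z-z'+\delta(z))-\Phi_s(z-z')\ge0$. If also $|z|,|z'|\le R$, this is at least $c\min\{1,\delta(z)\}$.

Enlarge $R$ so that $[-R,R]$ has $F_1$-probability at least $3/4$. Then $A^c\cap[-R,R]$ has probability at least $1/4$. Since $f_1$ is bounded below on $[-R,R]$, the claim follows for the positive part of $\delta$. The negative part is symmetric. ∎

### A3. Proof of Theorem 2.2

Put $t=\epsilon+3\epsilon/s\le(D_U+3)\epsilon/s$. We may assume that $t$ is below a small constant, since otherwise the claim follows from $\rho\le\pi/2$.

Let $\mathcal K$ denote convolution with $N(b_2-b_1,s)$, and put $\eta=(b_2'-b_1')-(b_2-b_1)$. Then $\mathcal KF_1=F_2$ and $\mathcal KU_1=U_2(\cdot+\eta)$.

The map $x\mapsto\sin^2\min\{\alpha(x)+t,\pi/2\}$ is concave. Indeed, it equals the concave function
$$x\cos^2t+(1-x)\sin^2t+\sqrt{x(1-x)}\sin2t$$
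until that function reaches its maximum 1, and it is constant afterwards. Jensen's inequality therefore gives, for any distribution functions $F,U$,
$$\alpha(U)\le\alpha(F)+t\quad\Longrightarrow\quad\alpha(\mathcal KU)\le\alpha(\mathcal KF)+t.\tag{A.3}$$
This holds for every $t\in[0,\pi/2]$, so $\mathcal K$ does not increase $\rho$.

*Step 1: sliding to contact.* The function $\xi\mapsto\sup_z\{\alpha(U_1(z+\xi))-a_1(z)\}$ is continuous, with limits $0$ and $\pi/2$. Choose $\xi$ at which it equals $t$, and replace $U_k$ by $U_k(\cdot+\xi)$ and $\psi$ by $\psi-\xi$. The supremum is attained because the difference vanishes at $\pm\infty$. Thus
$$\alpha(U_1)\le a_1+t,\quad\text{with equality at some }z^* .$$

Put $x^*=\psi^{-1}(z^*)$. By (2.2) and (A.3),
$$t-\epsilon\le a_1(x^*)-a_1(z^*)\le t+\epsilon,\qquad a_2(x^*)-a_2(z^*-\eta)\le t+\epsilon .$$
In particular $x^*>z^*$. Subtracting gives
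$$\int_{z^*}^{x^*}(a_2'-a_1')+\int_{z^*-\eta}^{z^*}a_2'\le2\epsilon.\tag{A.4}$$
We use two consequences of Lemma A.1.

- If $[z^*,x^*]$ misses $[-R,R]$, the first integral in (A.4) is at least $s(t-\epsilon)=3\epsilon$.
- If $[z^*,x^*]$ meets a fixed compact set, its length is at most $Ct\le1$. This is because $a_1$ increases by at most $2t$ over it.

*Step 2: the shift and the contact point.* Suppose $\eta\ge0$. Then (A.4) forces $[z^*,x^*]$ to meet $[-R,R]$. So $|z^*|\le R+1$, and the first integral is at least $-Cst\ge-C\epsilon$. Hence the second is at most $C\epsilon$, which gives $\eta\le C_1\epsilon$. The reflection $z\mapsto-z$ preserves the hypotheses and reverses the sign of $\eta$. Therefore $|\eta|\le C_1\epsilon$ in all cases.

By Lemma A.1(c), we can choose $R'\ge R+1$ such that $C_1a_2'\le1/2$ for $|z|\ge R'-1$. If $[z^*,x^*]$ missed $[-R',R']$, the left side of (A.4) would be at least $3\epsilon-\epsilon/2$, which is impossible. So $|z^*|\le R'+1$.

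*Step 3: spreading the contact.* Put $W=F_1-U_1$ and $J=[-R'-2,R'+2]$. For $z\in J$ and $x=\psi^{-1}(z)$, we have $|U_k(z)-F_k(x)|\le\epsilon$. Since $U_2$ is Lipschitz and $|\eta|\le C_1\epsilon$,
$$\mathcal KW(z)-W(z)=(F_2-F_1)(z)-(F_2-F_1)(x)+O(\epsilon).$$
By Lemma A.1(b) and (d), the difference on the right has absolute value at most
$$Cs\min(1,|z-x|)\le Cs|F_1(z)-F_1(x)|\le Cs(|W(z)|+\epsilon).$$

Step 1 gives $W\ge-t$ and $W(z^*)\le0$. So $w=W+2t$ satisfies $w\ge\max(t,|W|)$ and $w(z^*)\le2t$. As $\epsilon\le st$, we obtain
$$\mathcal Kw\le(1+Cs)w\quad\text{on }J.$$

Let $X$ be Brownian motion with drift $-(b_2-b_1)/s$, started at $z^*$. Its transition operator over time $s$ is $\mathcal K$. With $n=\lceil1/s\rceil$, the Markov property gives
$$E[w(X_{ns});\ X\text{ stays in }J\text{ until time }ns]\le(1+Cs)^nw(z^*)\le Ct.$$
The drift is bounded by $B$, the time $ns$ lies in $[1,1+D_U]$, and $z^*$ is at distance at least 1 from the ends of $J$. So the density of the killed process at time $ns$ is bounded below on $[-1,1]$. Consequently
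$$\int_{-1}^1|F_1-U_1|\le Ct.\tag{A.5}$$

*Step 4: the other side.* Applying Steps 1–3 after reflection gives $\xi$ such that $\alpha(U_1(\cdot+\xi))\ge a_1-t$, and such that (A.5) also holds for $U_1(\cdot+\xi)$.

If $\xi>0$, put $\xi'=\min(\xi,1)$ and integrate $U_1(z+\xi')\le U_1(z+\xi)$ over $[-1,0]$. The two versions of (A.5) give
$$c\xi'\le\int_{-1}^0\{F_1(z+\xi')-F_1(z)\}\,dz\le Ct.$$
Thus $\xi\le Ct$ in every case. Since $a_1$ is increasing and Lipschitz, $\alpha(U_1)\ge a_1-Ct$, and so $\rho(F_1,U_1)\le Ct$.

By (A.3), $\rho(F_2,U_2(\cdot+\eta))\le Ct$. Finally, $a_2$ is Lipschitz and $|\eta|\le Ct$, so $\rho(F_2,U_2)\le Ct$. ∎

### A4. Proof of Lemma 2.1

The distribution function of $y_i$ is
$$P_i(y)=\int G(h(y)-w)\,\phi(w;x_i^t\beta,D_i)\,dw.$$
As a function of $(x_i,D_i)$, it is holomorphic and bounded on a complex neighbourhood of fixed radius, uniformly in $y$, $h$ and $G$. On each cube, its Taylor polynomial of degree $\lceil L\rceil$ therefore has error at most $(C/L)^L\le m^{-2}$. Since $H$ is an orthogonal projection,
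$$\Big|\sum_iH_{ji}P_i(y)-P_j(y)\Big|\le m^{-3/2}.\tag{A.6}$$

Put $V_j=\max\{\min(P_j,1-P_j),1/m\}$. For $i,j$ in the same cube, the two normal densities above have bounded ratio on $|w|\le C\sqrt L$, and mass at most $m^{-2}$ elsewhere. So $P_i\le C(P_j+m^{-2})$, and likewise for $1-P_i$. In particular $V_i\le CV_j$.

Take an orthonormal basis $e_1,\dots,e_M$ of the range of $H$, with each vector supported in one cube. Let $j(l)$ be an area in the cube of $e_l$. Define
$$X_l(y)=\sum_ie_{li}\{1(y_i\le y)-P_i(y)\},\qquad Z^2=\sum_{l=1}^M\sup_y\frac{X_l(y)^2}{V_{j(l)}(y)}.$$
Symmetrization and Doob's inequality give $E\sup_{y\le y_0}X_l(y)^2\le16\sum_ie_{li}^2P_i(y_0)$. The analogous bound holds on $y\ge y_0$ with $1-P_i(y_0)$. Summing over the $O(L)$ dyadic ranges of $V_{j(l)}$ in each tail, we get $EZ^2\le CML$.

For $x,x'\in[0,1]$ with $x\ne x'$,
$$\sin\{\alpha(x')-\alpha(x)\}=\frac{x'-x}{\sqrt{x'(1-x)}+\sqrt{x(1-x')}}.$$
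The squared denominator is at least $\max\{|x'-x|,\min(x,1-x)\}$. Hence
$$\{\alpha(\hat P_j)-\alpha(P_j)\}^2\le C\{(\hat P_j-P_j)^2/V_j+1/m\}.$$
Before truncation, the random part of $\hat P_j-P_j$ is $\sum_le_{lj}X_l$. By the Cauchy–Schwarz inequality, its square is at most $CH_{jj}V_jZ^2$. Together with (A.6) and $H_{jj}\ge1/m$, this shows that $Q(h,\beta,G)\le C(Z+1)$ at the true parameters. By the triangle inequality, $\Delta=2Q(h,\beta,G)+1$ satisfies the first claim.

Let $Z_{-i}$ be $Z$ with the $i$th summand removed from every $X_l$. It is independent of $z_i$, and $EZ_{-i}^2\le CML$. Treating $y<y_i$ and $y\ge y_i$ separately gives
$$\sup_y\frac{\{1(y_i\le y)-P_i(y)\}^2}{V_i(y)}\le\frac1{\min\{F_i(z_i),1-F_i(z_i)\}}.$$
Since $\sum_le_{li}^2=H_{ii}$, it follows that $Z\le Z_{-i}+C$ on $A_i$. This proves the second claim. ∎

### A5. Proof of Theorem 2.3

*Step 1: aligning the fitted model.* Assume $S_m>0$ and fix $i$. If $p=0$, call $j$ admissible when $D_j\ne D_i$. Otherwise, call $j$ admissible when $(D_i-D_j)^2\ge\varsigma/2$. In both cases Theorem 2.2 applies to admissible pairs with a constant $B$.

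Since $\sum_j(D_i-D_j)^2\ge S_m$, the sum over admissible $j$ is at least $S_m/2$. Hence some admissible $j$ satisfies
$$\frac{H_{ii}+H_{jj}}{(D_i-D_j)^2}\le\frac{2(mH_{ii}+M)}{S_m}.$$
Apply Lemma 2.1 and Theorem 2.2 to this pair. Then translate $\hat h$ and $\hat G$ together, which changes neither the predictors nor $\widehat{\mathrm{MSE}}_i$. With $F=F_i$, $U=\hat F_i$ and $\psi=\hat h\circ h^{-1}$, we obtain
$$\rho(F,U)\le\zeta,\qquad\rho(F,U\circ\psi)\le\zeta,\tag{A.7}$$
for
$$\zeta=\zeta_i=C\Delta\sqrt{(mH_{ii}+M)/S_m}\ge1/m.$$

*Step 2: a pointwise bound.* Let $u=U'$ and $q(z)=\zeta/\sqrt{f(z)}$. We claim the following whenever (A.7) holds with $\zeta\ge1/m$ and $q=q(z)\le L^{-8}$. For $|x-z|\le1/(2L)$,
$$|\psi^{\pm1}(x)-x|\le Cq,\quad|u(x)-f(x)|\le CL^3qf(z),\quad|T_U(x)-T_F(x)|\le CL^6q.\tag{A.8}$$
Moreover,
$$|\psi^{-1}(T_U(\psi(z)))-T_F(z)|\le CL^6q.\tag{A.9}$$

To prove this, note that $f(z)\ge m^{-2}$. Wherever $f\ge m^{-3}$, (A.2) gives $|\ell|\le C\sqrt L$ and $0\le T_F'\le CL$. Thus $f/f(z)\in[1/2,2]$ on $I=[z-1/L,z+1/L]$.

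By (A.7), $|a(\psi^{\pm1}(x))-a(x)|\le2\zeta$ for all $x$. Since $a'\ge c\sqrt{f(z)}$ on $I$, the first bound in (A.8) follows.

Next, on $I$,
$$|U-F|\le2\zeta\sqrt{F(1-F)}+\zeta^2\le Cqf(z).$$
The function $U-F$ is entire and uniformly bounded on the strip $|\operatorname{Im}x|\le1$. On $I$, its Taylor polynomial of degree $\lceil L\rceil$ therefore approximates it and its first two derivatives to within $m^{-2}\le qf(z)$. Markov's inequality for polynomials on $I$ costs a factor $CL^3$ per derivative. Thus $|u-f|\le CL^3qf(z)$ and $|u'-f'|\le CL^6qf(z)$ on $I$, which proves (A.8).

It follows that $|T_U(\psi(z))-T_F(z)|\le CL^6q\le1/(2L)$. Taking $x=-D_i\ell(z)$ in (A.1) gives $f(T_F(z))\ge f(z)$. So (A.8) also applies around $T_F(z)$, and this proves (A.9).

*Step 3: proof of (2.3).* By Lemma A.1(a) and the monotonicity of $T_F$, there is a constant $R$ such that
$$\min(z,-R)\le T_F(z)\le\max(z,R).$$
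Let $\mathcal E$ be the event $[-R,R]\subset[\min_jz_j,\max_jz_j]\subset[-L,L]$. By Lemma A.1(b), $\Pr(\mathcal E^c)\le Cm^{-4}$.

The error $d_i=|h(\hat\mu_i^{(S)})-\tilde\theta_i|$ is at most $2\max_j|z_j|+R$. Hence $Ed_i^4\le Cm$ and $E[d_i^2;\mathcal E^c]\le C/m$.

On $\mathcal E$, the point $\tilde\theta_i$ lies within the range of the $z_j$, so truncation does not increase the error. Use (A.9) when $q(z_i)\le L^{-8}$, and $d_i\le CL$ otherwise. In both cases $d_i^2\le CL^{18}\zeta_i^2/f_i(z_i)$. Since $\Pr(A_i^c)\le2H_{ii}$, Lemma 2.1 gives
$$\begin{aligned}Ed_i^2&\le CL^{18}\int_{[-L,L]\cap A_i}E[\zeta_i^2\mid z_i=z]\,dz+CL^2H_{ii}\\&\le CL^{20}M\,\frac{mH_{ii}+M}{S_m}+CL^2H_{ii}.\end{aligned}$$
Average over $i$, using $\sum_iH_{ii}=M\le CL^{2p+2}$ and $S_m\le D_U^2m$. This proves (2.3).

*Step 4: proof of (2.4).* Let $O=\{z:q(z)\le L^{-8}\}$. On $O$, (A.8) gives
$$|u'^2/u-f'^2/f|\le CL^7\zeta\sqrt f,\qquad|u-f|\le CL^3\zeta\sqrt f.$$
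Off $O$, we have $f\le L^8\zeta\sqrt f$. Since $\int\sqrt f\le C$, both $f$ and $u$ give $O^c$ probability at most $CL^8\zeta$.

In the fitted model, Jensen's inequality and truncation at $\varepsilon^2=CL$ give
$$\int_{O^c}\frac{u'^2}u\le D_i^{-2}E_U[\varepsilon^2;z\in O^c]\le CL\int_{O^c}u+\frac Cm.$$
The same holds for $f$. Hence $|\widehat{\mathrm{MSE}}_i-g_{1i}|\le CL^9\zeta_i$, and the average of $E\zeta_i$ is at most $CM\sqrt{L/S_m}$.

By Step 3, the average of $g_{2i}$ is at most $C\min(L^2,L^\kappa/S_m)\le CL^{1+\kappa/2}/\sqrt{S_m}$. This proves (2.4).

*Step 5: proof of (2.5).* For two models with data densities $p_0,p_1$ and data-dependent targets $t_0,t_1$, every statistic $\hat t$ satisfies
$$E_0(\hat t-t_0)^2+E_1(\hat t-t_1)^2\ge\tfrac12\int(t_0-t_1)^2\min(p_0,p_1).\tag{A.10}$$

Take $\beta=0$. For a small constant $c_0$, put $\delta=c_0\min(1,S_m^{-1/2})$ and $\lambda=(1-\delta)^{-1/2}$. Compare
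$$h_0=\log,\ G_0=N(0,1)\qquad\text{with}\qquad h_1=\lambda\log,\ G_1=N(0,A),$$
where $A+\bar D=\lambda^2(1+\bar D)$. Then $1+\delta\le A\le2$, so both laws belong to $\mathcal G_\tau$.

In the two models, $\log y_i$ is centred normal with variances $1+D_i$ and $1+D_i-\delta(D_i-\bar D)$. The Kullback–Leibler divergence is therefore at most $C\delta^2S_m$. For small $c_0$, the total variation distance is at most $1/4$.

The two values of $\log\tilde\mu_i^{(S)}$ are $(\log y_i)/(1+D_i)$ and $A(\log y_i)/(A+D_i)$. They differ by at least $c\delta$ on $\{|\log y_i|\ge1/2\}$, an event of probability above $0.6$ in the first model. Since $\lambda\ge1$, (A.10) with $\hat t=\log\check\mu_i$ bounds the sum of the two values of $g_{2i}$ below by $c\delta^2$. ∎

### A6. Proof of Theorem 2.4

The excess risk in area $i$ equals $E(\hat\mu_i-\tilde\mu_i)^2$. Write $g=h^{-1}$, $k=K+1$ and $Y=\max_jy_j$. Use the notation of A5 with $z=z_i$.

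*Step 1: discarding rare events.* By Lemma A.1(b), $EY^n\le C_nm$ for every $n$, and $E\tilde\mu_i^4\le C$. So $E(\hat\mu_i-\tilde\mu_i)^4=O(m^\iota)$ for every $\iota>0$. By the Cauchy–Schwarz inequality, we may discard any events whose probability, averaged over $i$, is $O(m^{-c})$.

Let $\delta>0$ be a small constant, and put $J=\{\theta:m^{-4\delta}\le F(\theta)\le1-m^{-4\delta}\}$. We may assume that (A.7) holds with $\zeta=m^{-\gamma/4}$, and that
$$Y\le m^\delta,\qquad e^{2k|z|}\le m^\delta,\qquad f(z)\ge m^{-\delta},\qquad J\subset[\min_jz_j,\max_jz_j].$$
All but the last condition follow from Markov's inequality and $\int\sqrt f\le C$. For the last, comparison of normal tails and Jensen's inequality give $F_j\ge cF^{2D_U/D_L}$, and likewise for $1-F_j$. So, for small $\delta$, each $z_j$ falls beyond each end of $J$ with probability at least $m^{-1/2}$.

*Step 2: posterior moment generating functions.* Let $\pi$ be the true posterior, and write $\hat\pi=\hat\pi_i$ and $D=D_i$. For complex $w$,
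$$\int e^{w\theta}d\pi=e^{wz+Dw^2/2}f(z+Dw)/f(z).$$
The same formula holds for $\hat\pi$, with $u$ and $\psi(z)$ in place of $f$ and $z$.

On the real line $|u-f|\le C\sqrt\zeta$, because $|U-F|\le\zeta$ and $(U-F)''$ is bounded. At imaginary part $y$, we have $|f|+|u|\le Ce^{y^2/(2D)}$ and $|f'|\le Ce^{y^2/D}$. The three-lines theorem between heights $0$ and $2y$ gives $|u-f|\le C\zeta^{1/4}e^{y^2/D}$ at height $y$. Also $|\psi(z)-z|\le C\zeta m^{\delta/2}$ by (A.8).

Put $\omega=\sqrt{\delta L}$. For $|\operatorname{Re}w|\le2k$ and $|\operatorname{Im}w|\le\omega$, these bounds give
$$\Big|\int e^{w\theta}d(\hat\pi-\pi)\Big|\le C\zeta^{1/4}m^{C\delta}\le m^{-\delta}.\tag{A.11}$$
The constant in the exponent does not depend on $\delta$, so the last inequality holds for small $\delta$.

Put $\Lambda=\int\cosh(2k\theta)\,d\pi\ge1$. Then $E\Lambda\le C$, and (A.11) gives $\int\cosh(2k\theta)\,d\hat\pi\le2\Lambda$.

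*Step 3: replacing $\hat h^{-1}$ by $g$.* On $J$, we have $f\ge cm^{-4\delta}$. So (A.8) and the Lipschitz property of $\log g$ give
$$\big|[\hat h^{-1}(\theta)]-g(\theta)\big|\le C\zeta m^{2\delta}g(\theta),\qquad\theta\in J.$$

Each tail probability of the fitted prior is at most twice the corresponding tail probability of $U$. That prior therefore gives $J^c$ mass at most $4(m^{-4\delta}+\zeta)$. Since $u(\psi(z))\ge cm^{-\delta}$, we get $\hat\pi(J^c)\le Cm^{-3\delta}$. Using $Y\le m^\delta$ and the Cauchy–Schwarz inequality on $J^c$,
$$\Big|\hat\mu_i-\int g\,d\hat\pi\Big|\le Cm^{-\delta}\sqrt\Lambda .$$

*Step 4: the upper bound.* The function $\varphi(\theta)=g(\theta)/\cosh(k\theta)$ and its first $r$ derivatives are bounded by $Ce^{-|\theta|}$. Take a Schwartz kernel whose Fourier transform equals 1 near zero and is supported in $[-1,1]$. Let $\varphi_\omega$ be the convolution of $\varphi$ with this kernel at bandwidth $1/\omega$. Then
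$$\sup|\varphi-\varphi_\omega|\le C\omega^{-r},\qquad\varphi_\omega(\theta)=\int_{-\omega}^\omega e^{\mathrm it\theta}\chi(t)\,dt\quad\text{with }|\chi|\le C.$$
Applying (A.11) with $w=\pm k+\mathrm it$ gives
$$\Big|\int g\,d(\hat\pi-\pi)\Big|\le C\omega^{-r}\sqrt\Lambda+C\omega m^{-\delta}.$$
Combine this with Step 3, square, and take expectations. The result is the bound $CL^{-r}$.

*Step 5: the lower bound.* Now put $\omega=2\sqrt{L(1+D_L)/D_L}$. Take $\beta=0$ and
$$g(\theta)=e^\theta(1+c_r\omega^{-r}\sin\omega\theta),\qquad dG_\pm(\theta)=(1\pm\tfrac12\sin\omega\theta)\,\phi(\theta;0,1)\,d\theta.$$
For a small constant $c_r>0$, we have $g^{-1}\in\mathcal H_r$. Also $G_\pm\in\mathcal G_\tau$.

Let $E_0$ refer to the prior $N(0,1)$. Its posterior is normal with variance at least $D_L/(1+D_L)$, and tilting by $e^\theta$ preserves that variance. Under either law, the means of $\sin\omega\theta$ and $\cos2\omega\theta$ are at most $m^{-2}$ in absolute value. Consequently, uniformly in $z_i$,
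$$E_\pm[g(\theta_i)\mid z_i]=E_0[e^{\theta_i}\mid z_i]\,\{1\pm c_r\omega^{-r}/4+O(m^{-2})\}.$$
For the same reason, both joint densities of the data are $1+O(1/m)$ times the density under $N(0,1)$. So (A.10) gives the lower bound $c\,\omega^{-2r}\ge cL^{-r}$. ∎

### A7. Proof of Theorem 2.5

For each $i$, at least $cm$ indices $j$ satisfy $(D_i-D_j)^2\ge\varsigma/2$. One of them has $H_{jj}\le CM/m$. Also $H_{II}=O_p(M/m)$ and $M\le CL^2$. By Lemma 2.1, area $I$ and its partner satisfy (2.2) with $\epsilon=O_p(L^{5/2}m^{-1/2})$. Theorem 2.1 gives the first claim.

Translate the fitted model by the corresponding $\xi$. By monotonicity, $\psi$ and $\psi^{-1}$ converge to the identity locally uniformly, in probability. Hence $\hat F_I-F_I\to0$ uniformly. Its third derivative is bounded, so its first two derivatives also tend to zero uniformly.

Since $f_I$ is bounded below on compact sets, $T_{\hat F_I}-T_{F_I}\to0$ locally uniformly. Finally, $z_I$ is tight, and the range of the $z_j$ covers any fixed compact set with probability tending to one. This proves the second claim. ∎
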